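# ON THE BEST MEAN ERROR OF NONINCREASING STEP-SIZE RULES FOR THE NOISY NORM: A HALF-EXPONENTIAL LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classical adaptive rules of stochastic approximation reduce the step size but never enlarge it. We determine what such rules can achieve for the objective $\alpha\|x-x_0\|$ when the gradients carry normal errors of covariance $\sigma^2I$. Let $\varphi$ be a regularly growing function. A mean error $O(1/\varphi(n))$ for every $x_0$ is impossible if $\limsup t^{-1}\log\varphi(\varphi(t))>\alpha^2/\sigma^2$. It is attained by a halving rule if this limit superior is smaller than $\alpha^2/\sigma^2$. The borderline rates are thus functional square roots of an exponential. In one dimension, Pflug's inner-product test with threshold zero gives only a polynomial mean error. We find its exponent, which also decides between geometric and stretched-exponential convergence of the trajectories.

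## 1. INTRODUCTION AND BACKGROUND OF THE PROBLEM

A convex function $h$ on $\mathbb R^d$ with minimum point $x_0$ is to be minimized by the recursion

$$X_{n+1}=X_n-a_nY_n,\qquad Y_n=g_n+Z_n. \tag{1}$$

Here $X_1$ is fixed, $g_n$ is a subgradient at $X_n$, and $Z_n$ is an error. A *rule* chooses $a_n\ge0$ from $Y_1,\dots,Y_n$ and possibly from independent random numbers. It is *monotone* if always $a_{n+1}\le a_n$.

Put $\nu(x)=x/\|x\|$ and $\nu(0)=0$. We consider two problems, the first being a special case of the second.

**(N)** *The noisy norm.* Here $h(x)=\alpha\|x-x_0\|$ and $g_n=\alpha\nu(X_n-x_0)$. The $Z_n$ are independent $N(0,\sigma^2I)$, and $\alpha,\sigma>0$.

**(S)** *The general sharp problem.* Here $h(x)-h(x_0)\ge\alpha\|x-x_0\|$ and $\|g_n\|\le G$. The errors satisfy $E(\exp\langle v,Z_n\rangle\mid\text{past})\le\exp(\sigma^2\|v\|^2/2)$ for all $v$.

The recursion goes back to Robbins and Monro (1951). Kesten (1958) proposed to lower the step size only after a change of sign. Pflug (1983) proposed to halve it when the average inner product of successive gradient estimates falls below a threshold. He treated the univariate problem (N) with a constant step in his Example 2.3. In his Example 3.4 he observed that, without noise, halving gives geometric convergence for the norm. His test, with threshold zero, was taken up by Chee and Toulis (2018), and Pesme, Dieuleveut and Flammarion (2020) showed that it is unreliable for quadratic functions.

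For sharp problems, steps of order $1/n$ give a mean error of order $1/n$ (Lim 2011). Geometrically decaying steps give linear convergence with high probability when the target accuracy and the failure probability are fixed beforehand (Xu, Lin and Yang 2017; Davis, Drusvyatskiy and Charisopoulos 2024). If the observation points can be placed freely, noisy bisection has an exponentially small mean error (Burnashev and Zigangirov 1974; Waeber, Frazier and Henderson 2013). For prescribed step sizes, a guarantee valid at all times is known to cost a factor of nearly the condition number (Ge et al. 2019) or a power of the logarithm (Kornowski and Shamir 2026).

We ask for the best mean error, valid at all large times, of *any* monotone rule. The answer needs a definition.

**1.1 Definition.** A continuous, strictly increasing function $\varphi>1$ on a half-line $[t_0,\infty)$ is a *regular rate* if $\log\varphi$ is concave and, for all $B,\eta>0$,

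$$t^B\varphi(t)\le\varphi((1+\eta)t)\quad\text{for large }t. \tag{2}$$

We put

$$\omega(\varphi)=\limsup_{t\to\infty}\frac{\log\varphi(\varphi(t))}{t}.$$

For problem (N), in every dimension, we prove the following.

- If $\omega(\varphi)>\alpha^2/\sigma^2$, no monotone rule has mean error $O(1/\varphi(n))$ for every $x_0$ (Section 4).
- If $\omega(\varphi)<\alpha^2/\sigma^2$, a rule that only keeps or halves its step has this mean error (Section 5).

The second statement extends to (S) if $\omega(\varphi)<\alpha^2/(2\sigma^2)$. Section 3 gives the rates of the zero-threshold inner-product test for the univariate problem (N). We begin with examples which show the scale of these results.

Throughout, $c$ and $C$ are positive constants which may change from line to line and do not depend on time.

## 2. EXAMPLES

**2.1 Example (Elementary rates).** The functions $\exp((\log t)^B)$ with $B>2$ are regular and have $\omega=0$. The functions $\exp(t^\beta)$ and $\exp(\exp((\log t)^\beta))$ with $0<\beta<1$ are regular and have $\omega=\infty$. So on (N) monotone rules can beat every quasipolynomial rate, but cannot reach any stretched exponential.

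**2.2 Example (Half-exponential rates).** For each $D>0$ there is a regular rate with $\varphi(\varphi(t))=e^{Dt}$. Equations of this kind are classical (Kneser 1950); we need only check regularity.

Take $t_0$ large, and put $b=(De^{Dt_0})^{1/2}$ and $t_1=(bt_0+e^{Dt_0})/(1+b)$. Let $\varphi(t)=t_1+b(t-t_0)$ on $[t_0,t_1]$, and extend $\varphi$ by the functional equation. The extension is continuously differentiable. With $\Lambda=\log\varphi$ we have $\Lambda'(t_0)\le D$ and

$$\Lambda'(\varphi(t))=\frac{D}{\varphi'(t)},\qquad \varphi'(\varphi(t))=\frac{De^{Dt-\Lambda(t)}}{\Lambda'(t)}.$$

Induction over the successive images of $[t_0,t_1]$ shows that $\varphi'$ is nondecreasing and $\Lambda'$ is nonincreasing. Moreover $\Lambda'\to0$, since otherwise $\varphi'\to\infty$, contradicting the first identity.

For $s=\varphi(t)$ we have $s\Lambda'(s)=D/\Lambda'(t)\to\infty$. Hence $\varphi$ outgrows every power, and $\Lambda(t)=D\varphi^{-1}(t)=t^{o(1)}$. Concavity now gives $\Lambda\Lambda'\to0$. Thus $s\Lambda'(s)/\log s=D/(\Lambda(t)\Lambda'(t))\to\infty$, which implies (2).

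The next example, and much of what follows, uses a drift estimate.

**2.3 Lemma.** *In problem (S), make $N$ steps of constant size $a$, numbered from 1, and put $r_i=\|X_i-x_0\|/a$. There is a random variable $\zeta=\zeta(N)$, nondecreasing in $N$, such that*

$$P(\zeta>s\mid\text{past})\le CN^2e^{-cs},\qquad \|Y_i\|\le\zeta\quad(i\le N),$$

*and*

$$r_m\le\big(r_l-\tfrac\alpha2(m-l)\big)^++\zeta\qquad(1\le l\le m\le N+1). \tag{3}$$

*Proof.* Put $\nu_i=\nu(X_i-x_0)$. Convexity and sharpness give $\langle\nu_i,g_i\rangle\ge\alpha$ when $X_i\ne x_0$. Let $w\ge1$ be the least number such that, throughout the run,

$$\|Y_i\|\le w,\qquad \Big|\sum_{i=l}^{m-1}\langle\nu_i,Z_i\rangle\Big|\le w\sqrt{m-l}.$$

A union bound gives $P(w>s\mid\text{past})\le CN^2e^{-cs^2}$. If $r_i\ge2w^2/\alpha$, then

$$r_{i+1}\le r_i-\langle\nu_i,Y_i\rangle+\frac{\|Y_i\|^2}{2r_i}\le r_i-\frac{3\alpha}4-\langle\nu_i,Z_i\rangle.$$

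Since $w\sqrt k\le\alpha k/4+w^2/\alpha$, a stretch of $k$ such steps changes $r$ by at most $-\alpha k/2+w^2/\alpha$.

If all steps from $l$ to $m-1$ are of this kind, we are done. Otherwise start the stretch just after the last one which is not; there $r\le 2w^2/\alpha+w$. Thus $\zeta=w+3w^2/\alpha$ works. ∎

**2.4 Example (A rule which may also double).** Without monotonicity, the mean error in (S) can be exponentially small. Use blocks of a fixed large length $j$, and put $w=j^{2/3}/4$. After each block, halve $a$ if the sum of its observations has norm at most $4w$, and double $a$ otherwise.

Let $u$ be the distance from $x_0$ at the start of a block, divided by $a$. Put $V=a\max(u,2w)^2$. Suppose first that $\zeta\le w$, and apply (3).

- A halving can occur only if $u\le\alpha j/2$. The block then ends within $aw$ of $x_0$, so $V$ is at least halved.
- A doubling can occur only if $u>3w$. The distance then does not grow, so $V$ is multiplied by at most $8/9$.

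If $\zeta>w$, then $V$ is multiplied by at most $2(1+\zeta)^2$. For large $j$, therefore, $E(V)$ shrinks by the factor $0.9$ per block. The error within a block is at most $V(1+\zeta)$.

## 3. THE INNER-PRODUCT TEST

In this section we consider (N) with $d=1$ and $x_0=0$. The iteration runs in phases of constant step size. Number the observations of the current phase from 1, and put

$$S_m=\sum_{i=1}^{m-1}Y_iY_{i+1}.$$

The phase ends after $T=\min\{m\ge2:S_m\le0\}$ steps. The step size is then multiplied by $q\in(0,1)$. For $q=1/2$ this is Pflug's Algorithm 4.1, simplified to one observation per step and threshold zero.

Let $f$ be the probability that the test ever stops when it is fed independent $N(\alpha,\sigma^2)$ variables. This is its false-alarm probability far from the minimum. Clearly $f>0$. Also $f<1$: the strong law bounds the sums of the later products from below, and large positive $Y_1,Y_2$, with $Y_3>0$, compensate for that bound. Put

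$$\gamma=\frac{\log f}{\log q}.$$

**3.1 Theorem.** *For every $X_1$ and every $a_1>0$:*

*(i)* $E|X_n|=n^{-\gamma+o(1)}$;

*(ii)* $|X_n|=\exp(-n^{\min(1,\gamma)+o(1)})$ *almost surely;*

*(iii) if $\gamma>1$, then* $\limsup n^{-1}\log|X_n|<0$ *almost surely.*

The value of the reduction factor therefore matters. For $q>f$ the trajectories converge geometrically, and the mean error beats $1/n$. For $q<f$ both properties fail.

When $\alpha=0$ the sums $S_m$ become negative almost surely, by the central limit theorem and the zero-one law. Hence $f\to1$ as $\alpha/\sigma\to0$, and every fixed $q$ falls on the slow side at low signal levels. The mechanism resembles the slowing of a random walk by traps (Kesten, Kozlov and Spitzer 1975).

We first study a single phase, writing $U_i=X_i/a$ and $U_1=u$.

**3.2 Lemma.** *We have $P(T>m)\le Ce^{-cm}$ for $m\ge C(1+|u|)$. For every $\theta>0$, the moment $E|U_{T+1}|^\theta$ is bounded for bounded $u$, and is at most $(f+o(1))|u|^\theta$ as $|u|\to\infty$.*

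*Proof.* Continue the constant-step recursion indefinitely. Let $I_i$ be the indicator of $U_iU_{i+1}<0$. Since $Y_i=U_i-U_{i+1}$,

$$Y_ig_{i+1}=\alpha(|U_i|-|U_{i+1}|)-2\alpha|U_i|I_i.$$

Thus, for any $\lambda>0$,

$$S_m\le(\alpha+\lambda)|u|+\sum_{i<m}(\xi_i+Y_iZ_{i+1}),\qquad \xi_i=\lambda(|U_{i+1}|-|U_i|)-2\alpha|U_i|I_i. \tag{4}$$

Let $Y\sim N(\alpha,\sigma^2)$ and $\psi(v)=E(Y-v)^+$. Given $|U_i|=v>0$, the mean of $\xi_i$ is

$$\lambda(2\psi(v)-\alpha)-2\alpha vP(Y>v).$$

Choose $\delta$ with $2\psi(0)\delta/\sigma\le\alpha/4$, then $B$ with $2\psi(B)\le\alpha/2$, and finally $\lambda$ with $\lambda\psi(0)\le\alpha\delta P(Y>B)$. The mean is then at most $-\lambda\alpha/2+2\lambda\psi(0)1_{\{v<\delta\}}$.

For $i\ge2$, given $Y_1,\dots,Y_{i-2}$, the event $|U_i|<\delta$ has probability at most $\delta/\sigma$. Under this conditioning the $i$th summand in (4) therefore has mean at most $-\lambda\alpha/4$. It also has a uniformly bounded exponential moment, because $|\xi_i|\le C|Y_i|$. Chernoff's bound, applied to each residue class of $i$ modulo 3, proves the first assertion.

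That assertion and Lemma 2.3 give

$$P(\zeta(T)>s)\le C(1+|u|+s)^2e^{-cs},$$

so $E\zeta(T)^\theta=O(\log^\theta(2+|u|))$. If the iterate changes sign during the phase, (3) gives $|U_{T+1}|\le2\zeta(T)$. Otherwise $|U_{T+1}|\le|u|+\zeta(T)$. In that case the test has stopped on observations which, up to a common sign, are independent $N(\alpha,\sigma^2)$. This has probability at most $f$. ∎

**3.3 Lemma.** *Let $0<f'<f$. There are $M,c>0$ with the following property. From the start of any phase, with step $a$, the conditional probability is at least $c(f')^s$ that the next $s$ phases take at most $Ms$ steps and end at distance at least $a$ from zero.*

*Proof.* Choose $M\ge2$ so that, with probability at least $f'$, the test stops on independent $N(\alpha,\sigma^2)$ data within $M$ steps, all of these observations having modulus at most $M$. A phase with $|u|>M^2$ has the same probability of this event, since the sign cannot change on it. On this event the phase moves the iterate by at most $M^2$ times its step size.

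With probability at least $c$, the first phase consists of a large outward step and a small inward step, and ends at distance at least $a(1+M^2/(1-q))$. Require the preceding event in each later phase. At the start of the phase with step $aq^i$, the distance is then at least $a+aM^2q^i/(1-q)$, so the condition $|u|>M^2$ persists. ∎

*Proof of Theorem 3.1.* Let $u_k$ and $T_k$ be the scaled starting point and the length of phase $k$. Put $n_k=T_1+\dots+T_k$. For $\theta<\gamma$ we have $fq^{-\theta}<1$, so Lemma 3.2 gives

$$E(|u_{k+1}|^\theta\mid\text{past})\le\beta|u_k|^\theta+C\quad\text{with }\beta<1. \tag{5}$$

Consequently $|u_k|$, $T_k$ and the variable $\zeta$ of phase $k$ have bounded $\theta$th moments.

*Part (i).* For the lower bound, take $s$ minimal with $q^sn(\alpha+\sigma)\le1/2$ and apply Lemma 3.3 at the start. On the resulting event, the expected further travel up to time $n$ is at most $a_1/2$. Hence $E|X_n|\ge c(f')^s$. Now let $f'\uparrow f$.

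For the upper bound, take $k$ minimal with $q^k\le n^{-\gamma-2}$. Outside an event of probability $n^{-\theta+o(1)}$, we have $n_k<n$ and $|u_{k+1}|\le n$. Then

$$|X_n|\le a_1q^k\Big(n+\sum_{i<n}|Y_i|\Big),$$

which contributes $O(n^{-\gamma-1})$. Lemma 2.3, applied to the first $k$ phases truncated at $n$ steps, shows that every $L^p$ norm of $X_n$ is $O(\log^2n)$. Apply Hölder's inequality on the exceptional event, and let $p\to\infty$ and $\theta\uparrow\gamma$.

*Parts (ii) and (iii).* Let $k(n)$ be the phase containing time $n$. By the moment bounds and Borel–Cantelli, $|u_k|+\zeta$ grows at most polynomially in $k$. The bounded normal density gives $|X_n|\ge a_{n-1}n^{-2}$ eventually. Hence, almost surely,

$$(1-o(1))\,k(n)\log(1/q)\le\log(1/|X_n|)\le k(n)\log(1/q)+O(\log n). \tag{6}$$

Suppose that $\gamma>1$. By (5) with $\theta=1$, the variables $T_k+B(|u_{k+1}|-|u_k|)$ have conditional means bounded above if $B$ is large. They are bounded in $L^\theta$ for some $\theta>1$. The martingale strong law gives $n_k=O(k)$. Together with $k(n)\le n$ and (6), this proves (ii) and (iii) in this case.

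Suppose that $\gamma\le1$. Then $E(n_k^\theta)\le\sum_{i\le k}E(T_i^\theta)=O(k)$ for every $\theta<\gamma$. Borel–Cantelli along powers of two gives $n_k\le k^{1/\gamma+o(1)}$.

For the converse, note that a phase lasts at least $c|u|$ steps with probability at least $(1-f)/2$, if $c$ is small. Indeed, by Markov's inequality an earlier change of sign has probability at most $c(\alpha+\sigma)$, and an alarm before the first change of sign has probability at most $f$. By Lemma 3.3, each group of $s+1$ phases thus contains one of length at least $cq^{-s}$ with conditional probability at least $c(f')^s$.

Choose $s$ so that $(f')^s$ is of order $k^{-1+\eta}$. The probability that all groups among the first $k$ phases fail is at most $\exp(-ck^\eta/\log k)$, which is summable. Letting $\eta\downarrow0$ and $f'\uparrow f$ gives $n_k\ge k^{1/\gamma-o(1)}$. Now (6) proves (ii). ∎

## 4. A LOWER BOUND FOR ALL MONOTONE RULES

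A rule which is accurate at time $t$ must have made its step small by then. With probability exponentially small in $t$ it will have done so at the wrong place, and a monotone rule then needs a long time to leave. The proof uses the standard change-of-measure inequality, familiar from Lai and Robbins (1985).

Write $P_z$ and $E_z$ for probability and expectation when $x_0=z$. The rule may know $\alpha$, $\sigma$ and $d$.

**4.1 Theorem.** *Consider problem (N), and let $v$ be a unit vector. Suppose that a monotone rule satisfies*

$$E_z\|X_n-z\|\le\varepsilon_n\qquad(z=0,\ v,\ -v)$$

*for all large $n$, where $\varepsilon_n>0$ decreases to zero. Then for every $D>\alpha^2/\sigma^2$ there is $c>0$ such that*

$$\varepsilon_{\,t+\lceil c/\varepsilon_t\rceil}\ge e^{-Dt}\quad\text{for all large integers }t. \tag{7}$$

*In particular, if $\varepsilon_n=C/\varphi(n)$ with $\varphi$ regular, then $\omega(\varphi)\le\alpha^2/\sigma^2$.*

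*Proof.* Fix a small $\delta>0$, and put $B=2/(\delta^2\sigma)$. We have $a_t\|Y_t\|\le\|X_t\|+\|X_{t+1}\|$. Under $P_0$ the right side exceeds $2\varepsilon_t/\delta$ with probability at most $\delta$. Also $P_0(\|Y_t\|\le\delta\sigma)\le\delta$. For large $t$, the event

$$A=\{\|X_{t+1}\|\le1/4,\ a_t\le B\varepsilon_t\}$$

therefore has $P_0(A)\ge1-3\delta$.

The event $A$ is determined by the first $t$ observations and the random numbers of the rule. The Kullback–Leibler divergence of $P_0$ from $P_z$ on these data is

$$K_z=\frac{\alpha^2}{2\sigma^2}\sum_{i=1}^tE_0\|\nu(X_i)-\nu(X_i-z)\|^2.$$

Under $P_0$ we have $X_i\to0$ in probability, so $\nu(X_i\mp v)\to\mp v$ in probability. Moreover $\|y+v\|^2+\|y-v\|^2\le4$ whenever $\|y\|\le1$. Hence

$$K_v+K_{-v}\le(2\alpha^2/\sigma^2+o(1))\,t.$$

Choose $z\in\{v,-v\}$ with the smaller divergence. The data-processing inequality gives $P_0(A)\log(1/P_z(A))\le K_z+\log2$. If $\delta$ is small enough, it follows that $P_z(A)\ge2e^{-Dt}$ for large $t$.

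Let $n=t+\lceil c/\varepsilon_t\rceil$. On $A$, monotonicity gives $a_i\le B\varepsilon_t$ for all $i>t$. Therefore

$$E_z(\|X_n-X_{t+1}\|\mid A)\le Bc(\alpha+\sigma\sqrt d)\le1/4$$

for a suitable $c$. Since $\|X_{t+1}-z\|\ge3/4$ on $A$, we obtain $E_z\|X_n-z\|\ge P_z(A)/2$. This is (7).

For the last assertion, put $t=\lceil(1+\eta)s\rceil$. By (2), $c\varphi(t)/C\ge\varphi(s)$ for large $s$. Then (7) gives $\varphi(\varphi(s))\le Ce^{Dt}$. Let $\eta\downarrow0$ and $D\downarrow\alpha^2/\sigma^2$. ∎

**4.2 Remark.** Additional observations affect only the constant. Suppose that each iteration takes $m$ gradient observations at arbitrary points, and moves along the mean of a fixed number of those taken at $X_n$. Then $K_z\le2m\alpha^2t/\sigma^2$, and the same proof works for $D>2m\alpha^2/\sigma^2$. With $m=3$ this covers Pflug's Algorithms 4.1 and 4.2 in their original form, whatever their thresholds.

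## 5. A HALVING RULE WHICH REACHES THE BOUND

The rule tests whether the iterate has stopped travelling, as does the distance diagnostic of Pesme, Dieuleveut and Flammarion (2020). Its essential feature is the amount of evidence required before each halving.

Fix a regular rate $\varphi$ and a number $\rho>1$. Since $\log\varphi$ is concave, $\varphi^{-1}(2^k)$ is convex in $k$. We can thus choose a positive nondecreasing sequence $\ell_k$ with

$$L(k):=\ell_1+\dots+\ell_k=\rho^{-1}\varphi^{-1}(2^k)+O(1). \tag{8}$$

**5.1 Algorithm**

*Step 1.* Choose $X_1$ and $a>0$. Set $j:=1$, $k:=0$, $b:=0$.

*Step 2.* Perform a block of $j$ iterations of (1) with step size $a$.

*Step 3.* The block *passes* if, with sums taken over the block,

$$\Big\|\sum Y_i\Big\|\le j^{2/3}. \tag{9}$$

In the *refined version* we require in addition that

$$\sum\langle\nu(X_i-x),Y_i\rangle\ge\alpha j-j^{2/3} \tag{10}$$

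for some grid point $x=X_{\rm start}+az/j^2$, where $z\in\mathbb Z^d$ and $\|z\|\le j^3$.

*Step 4.* If the block passes, set $b:=b+j$. If now $b\ge\ell_{k+1}$, set $a:=a/2$, $k:=k+1$, $b:=0$.

*Step 5.* Set $j:=j+1$ and go to Step 2.

**5.2 Theorem.** *Put $D_0=\alpha^2/(2\sigma^2)$ for the plain version on problem (S), and $D_0=\alpha^2/\sigma^2$ for the refined version on problem (N). If $\rho^2\omega(\varphi)<D_0$, then*

$$E\|X_n-x_0\|=o(1/\varphi(n)).$$

A suitable $\rho$ exists whenever $\omega(\varphi)<D_0$. If $\omega(\varphi)=0$, the plain version with $\rho=2$ needs no knowledge of $\alpha$, $G$ or $\sigma$.

Let $a^{(j)}$ be the step size of block $j$, and let $u_j$ be its starting distance from $x_0$, divided by $a^{(j)}$. Let $\zeta_j$ be its variable from Lemma 2.3. Call the block *good* if $\zeta_j\le j^{2/3}/4$ and if, in the refined version, $u_j\le j^{2/3}/2$ implies (10).

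**5.3 Lemma.** *Conditionally on the past:*

*(i) block $j$ is good with probability at least $1-C\exp(-cj^{1/3})$;*

*(ii) if $u_j\ge j^2$, it passes with probability at most $Ce^{-Dj}$, for every fixed $D<D_0$.*

*Proof.* We may assume that $j$ is large. Write $a=a^{(j)}$ and $\nu_i=\nu(X_i-x_0)$.

(i) Lemma 2.3 handles $\zeta_j$. In the refined version, suppose that $u_j\le j^{2/3}/2$. Choose a grid point $x$ within $a/j$ of $x_0$, and put $\tilde\nu_i=\nu(X_i-x)$.

We have $\|\tilde\nu_i-\nu_i\|\le2j^{-1/2}$ unless $\|X_i-x_0\|<aj^{-1/2}$. For each iterate after the first, this exception has conditional probability at most $Cj^{-1/2}$. By Chernoff's bound there are at most $j^{3/5}$ exceptions, outside an event of probability $C\exp(-cj^{3/5})$. In that case

$$\sum\langle\tilde\nu_i,g_i\rangle\ge\alpha j-O(j^{3/5}).$$

Also $\sum\langle\tilde\nu_i,Z_i\rangle\ge-j^{2/3}/2$, outside an event of probability $\exp(-cj^{1/3})$. Together these imply (10).

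(ii) Let $v=\nu(X_{\rm start}-x_0)$. Choose $B$ so large that $\sum\|Y_i\|>Bj$ has probability at most $e^{-D_0j}$. Outside this event, $\|\nu_i-v\|\le2B/j$ throughout the block, and so $\langle v,g_i\rangle\ge\alpha-2BG/j$. Then (9) forces

$$\sum\langle v,Z_i\rangle\le-\alpha j+O(j^{2/3}),$$

which has probability at most $\exp(-(\alpha^2/(2\sigma^2)-o(1))j)$. This settles the plain version.

For the refined version, fix a grid point $x$ and put $w_i=\nu(X_i-x)-v$. Conditions (9) and (10) imply $\sum\langle w_i,Y_i\rangle\ge\alpha j-2j^{2/3}$. Since $g_i=\alpha\nu_i$, we also have, outside the same event,

$$\langle w_i,g_i\rangle\le-\tfrac\alpha2\|w_i\|^2+4\alpha B/j.$$

Passing at $x$ therefore forces

$$M:=\sum\Big(\langle w_i,Z_i\rangle-\tfrac\alpha2\|w_i\|^2\Big)\ge\alpha j-O(j^{2/3}).$$

Each $w_i$ is determined before $Z_i$ is drawn, so $E\exp(\alpha M/\sigma^2)=1$. Markov's inequality and a union bound over the $O(j^{3d})$ grid points finish the proof. ∎

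*Proof of Theorem 5.2.* Fix a large $n$ and put

$$\Lambda=\log\varphi(n),\qquad t=\varphi^{-1}(n),\qquad J=\lceil\Lambda^4\rceil.$$

By (2), $\varphi$ outgrows every power, so $t=n^{o(1)}$. By the definition of $\omega$,

$$\Lambda\le(\omega(\varphi)+o(1))\,t. \tag{11}$$

In particular $\Lambda$ and $J$ are $n^{o(1)}$.

Let $H$ be the event that all blocks $j\ge J$ are good and that $\zeta_j\le\Lambda^2$ for all $j<J$. Lemmas 2.3 and 5.3 give

$$P(H^c)\le C\exp(-c\Lambda^{4/3}). \tag{12}$$

*First we show that the error is small on $H\cap\{u_J\le n/\Lambda\}$.* For a good block of large length $j$, (3) has three consequences.

- If $u_j>\alpha j/2$, the scaled distance falls by at least $\alpha j/4$. The block fails (9), and the step size is kept.
- If $u_j\le\alpha j/2$, the block ends at scaled distance at most $j^{2/3}/4$. Hence $u_{j+1}\le j^{2/3}/2$, even after a halving.
- If $u_j\le j^{2/3}/2$, the block passes.

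Blocks which start by time $n$ have length $O(\sqrt n)$. So after a time of at most

$$J^2+4u_J/\alpha+O(\sqrt n)=o(n),$$

every block passes and has $u_j\le j^{2/3}/2$. From then until time $n$, the wait for halving number $i$ is at most $\ell_i+O(\sqrt n)$. If $k$ halvings have been made by time $n$, it follows that

$$n-o(n)\le L(k+1)+O((k+1)\sqrt n).$$

If $k<n^{1/3}$, then (8) and (2) give

$$2^{k+1}\ge\varphi((\rho-o(1))n)\ge n^2\varphi(n).$$

If $k\ge n^{1/3}$, the bound $2^{k+1}\ge n^2\varphi(n)$ holds because $\Lambda=n^{o(1)}$. By (3), in both cases

$$\|X_n-x_0\|\le a_12^{-k}n\le\frac{2a_1}{n\varphi(n)}. \tag{13}$$

*Next we bound the probability of $H\cap\{u_J>n/\Lambda\}$.* Let $i$ be the last index up to $J$ with $u_i<i^2$, and let $i=1$ if there is none. Then $i<J$. Block $j$ increases the distance by at most $a^{(j)}\zeta_j$, and the steps do not increase. The distance at the start of block $J$ is therefore at most

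$$a^{(i)}(u_i+J\Lambda^2)\le2J^2a^{(i)}.$$

Let $s$ be the number of halvings between the starts of blocks $i$ and $J$. By (11), $\Lambda J^2=O(t^9)$, so

$$2^s=\frac{a^{(i)}}{a^{(J)}}\ge\frac{n}{2\Lambda J^2}\ge\frac{2n}{t^{10}}.$$

The counter $b$ is reset at each halving. Hence the last $s-1$ of these halvings were earned entirely by passing blocks with $u_j\ge j^2$. Put

$$W=\sum_j j\,1_{\{u_j\ge j^2,\ \text{block }j\text{ passes}\}}.$$

Since the $\ell_k$ are nondecreasing, (8) and (2) give

$$W\ge L(s-1)\ge\rho^{-1}\varphi^{-1}(n/t^{10})-O(1)\ge t/\rho^2-O(1).$$

Choose $\rho^2\omega(\varphi)<D<D'<D_0$. Lemma 5.3(ii) and successive conditioning yield

$$E\,e^{DW}\le\prod_{j\ge1}\big(1+Ce^{-(D'-D)j}\big)<\infty.$$

The event in question thus has probability at most $C\exp(-Dt/\rho^2)$.

Together with (11) and (12), this shows that (13) fails with probability at most $\varphi(n)^{-1-\delta}$, for some fixed $\delta>0$. Finally,

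$$\|X_n-x_0\|\le\|X_1-x_0\|+a_1\sum_{i<n}\|Y_i\|$$

has $L^p$ norm $O(n)$ for every $p$. By Hölder's inequality with $p$ large, the exceptional event contributes $O(n\varphi(n)^{-1-\delta/2})$ to the mean error. This is $o(1/\varphi(n))$. ∎

Theorems 4.1 and 5.2 decide, for problem (N), the attainability of every regular rate except those with $\omega(\varphi)=\alpha^2/\sigma^2$. For the whole class (S), they place the threshold between $\alpha^2/(2\sigma^2)$ and $\alpha^2/\sigma^2$; its exact value remains open.
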